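# Optimal Rates of Averaged and Restarted Proximal Point Methods under Hölder Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a maximal monotone operator on a Hilbert space be metrically $q$-subregular at one of its zeros, where $q\in(0,1)$. Li and Mordukhovich proved that the proximal point method with constant stepsize, started near this zero, has error $O(k^{-q/(2(1-q))})$. We determine how far this rate can be improved by processing the iterates and by restarting. In infinite dimensions, among deterministic methods that spend $k$ proximal steps of size at most one on at most $s$ runs, the best worst-case error has order $k^{-\kappa_s}$, uniformly in $k$ and $s$, where
$$\kappa_s=\frac{q}{1-q}\Big(1-\frac12\Big(\frac{2q}{1+q}\Big)^s\Big).$$
Restarted averaging attains this order. Thus one run allows exactly the exponent $q/(1-q^2)$, and order $\log\log k$ runs are necessary and sufficient to match unrestricted methods. One fixed convex-concave saddle problem exhibits the single-run barrier at every iteration for all linear combinations of the iterates. Finally, for a single run with unit stepsize in $\mathbb R^n$, we find the optimal worst-case exponent for every $n$.

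## 1 Introduction

Let $T\colon H\rightrightarrows H$ be a maximal monotone operator on a real Hilbert space, and let $S:=T^{-1}(0)$. Given $q\in(0,1)$, the operator is *metrically $q$-subregular* at $\bar x\in S$ if there are $c,\delta>0$ such that
$$d(x;S)\le c\,d\big(0;T(x)\big)^q\quad\text{whenever }\|x-\bar x\|\le\delta.\tag{1.1}$$
This condition controls the speed of the *proximal point method* (PPM) [14],
$$x_t=J_{\lambda_t}(x_{t-1}),\qquad J_\lambda:=(I+\lambda T)^{-1}.\tag{1.2}$$
Li and Mordukhovich [9, Theorem 7.3(i)] showed that constant stepsizes and a starting point near $\bar x$ give
$$d(x_k;S)=O(k^{-\kappa_0}),\qquad \kappa_0:=\frac{q}{2(1-q)}.\tag{1.3}$$
Extensions to averaged operators and to inexact iterations are in [5, 16]. Plain PPM has the doubled exponent $2\kappa_0$ for convex minimization; cf. [2]. Jia, Shehu and Yao [8, Section 8.4] obtain that exponent under a Hölderian growth condition on the operator. Theorem 5.1 below shows that (1.1) alone does not imply it.

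The usual remedies for slow monotone iterations are averaging and restarting. Averages satisfy $O(1/k)$ gap estimates [10], although without regularity they need not converge in norm [4]. Restart schemes have been analyzed under Hölder error bounds in convex minimization [15], under sharpness in primal-dual problems [1], and under uniform monotonicity [12]. The lower bounds closest to ours concern residuals without subregularity. Gu and Yang [7] use a planar rotation to find the worst case of PPM, and Park and Ryu [12] treat all deterministic fixed-point methods. These bounds do not limit what can be extracted from a prescribed number of PPM trajectories under (1.1).

Our main goal is to find this limit. Put
$$\theta:=\frac{2q}{1+q},\qquad \kappa_s:=(2-\theta^s)\kappa_0,$$
so that
$$\frac{q}{2(1-q)}=\kappa_0<\kappa_1=\frac{q}{1-q^2}<\kappa_2<\cdots\longrightarrow\frac{q}{1-q}.$$
Consider deterministic methods that make at most $s$ runs of (1.2), with $k$ steps in total and stepsizes in $(0,1]$. The starting points and the output may be arbitrary functions of the observed iterates. We prove that in infinite dimensions the best worst-case error of such methods has order $k^{-\kappa_s}$. After normalizing (1.1), the constants depend only on $q$. To our knowledge, the exponents $\kappa_s$ with $s\ge1$ are new both as upper and as lower bounds. A similar dependence on the number of rounds occurs in batched bandit problems [13].

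The lower bound comes from an operator built of rotations in orthogonal planes. A convex maximum term keeps the later planes at rest until the iterate comes close to the center of the current rotation. No single run lasts long enough for this to happen, so each run uncovers at most one new plane.

Section 2 fixes the model and collects preliminaries. Section 3 proves the upper estimates, and Section 4 proves the matching lower bounds with operators that depend on $k$, $s$, and the method. Section 5 gives one saddle problem that is extremal for the last iterate and for linear extrapolation at all $k$ simultaneously. Section 6 treats a single run with unit stepsize in $\mathbb R^n$. The optimal worst-case exponent there is $q/(1-q)$ for $n=1$, $\min\{q,\frac12\}/(1-q)$ for $n=2$, and $q/(1-q^2)$ for $n\ge3$.

Throughout, $p:=1/q$, and hence $\kappa_0=1/(2(p-1))$ and $\theta=2/(p+1)$. We write $P_K$ and $N_K$ for the projector and the normal cone mapping of a closed convex set $K$. Euclidean planes are identified with $\mathbb C$, and $i$ is the imaginary unit. The letter $C$ denotes constants that may change from line to line. The relation $\asymp$ means two-sided estimates with positive constants depending only on $q$.

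## 2 Preliminaries

We use the following standard facts; see [3].

- Resolvents are nonexpansive and fix $S$. Thus closed balls centered in $S$ are invariant under resolvents and under averaging.
- Let $\Omega$ be a bounded skew linear operator, $\psi$ a continuous convex function, and $K$ a nonempty closed convex set. Then $\Omega+\partial\psi+N_K$ is maximal monotone.
- The subdifferential of a finite maximum of continuous convex functions is the convex hull of the subdifferentials of the active functions.

In the setting of the second fact, if $z\in K$ and $\Omega z=0$, then
$$\langle v,x-z\rangle\ge\psi(x)-\psi(z)\quad\text{for all }v\in(\Omega+\partial\psi+N_K)(x).\tag{2.1}$$

**Definition 2.1 (operators and methods).** *The class $\mathcal T_q(H)$ consists of the maximal monotone operators that satisfy (1.1) with $c=\delta=1$ at some zero $\bar x$ with $\|\bar x\|\le1$.*

*A* run *is a finite sequence generated by (1.2) with stepsizes in $(0,1]$. A* $(k,s)$-method *makes at most $s$ consecutive runs, with at most $k$ steps in total, and returns $\widehat x\in H$. The starting points, the stepsizes, the decisions to stop, and $\widehat x$ are arbitrary deterministic functions of the iterates observed so far. The method has no other access to $T$. We set*
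$$E(k,s):=\inf_{(k,s)\text{-methods}}\ \sup_{T\in\mathcal T_q(H)}d\big(\widehat x;T^{-1}(0)\big).$$

Since a run may consist of one step, the $(k,k)$-methods are all deterministic algorithms that use at most $k$ resolvent evaluations with stepsizes at most one.

The first lemma is the constant-coefficient case of [9, Lemma 7.1]. We include a proof to record what the constant depends on.

**Lemma 2.2 (scalar recurrence).** *Let $\mu,\bar b>0$, and let nonnegative numbers $b_t$ satisfy $b_0\le\bar b$ and $b_t+\mu b_t^p\le b_{t-1}$. Then $b_k\le C(k+1)^{-1/(p-1)}$, where $C$ depends only on $p,\mu,\bar b$.*

**Proof.** The function $\chi(\tau):=(1-(1+\tau)^{1-p})/\tau$ is positive and nonincreasing for $\tau>0$. If $b_t>0$, then
$$b_t^{1-p}-b_{t-1}^{1-p}\ge\mu\chi(\mu b_t^{p-1})\ge\mu\chi(\mu\bar b^{p-1}).$$
Summation gives the result. $\square$

Suppose that (1.1) holds, $\lambda_t\equiv\lambda$, and $\|x_0-\bar x\|\le\delta$. By firm nonexpansiveness, the errors $d_t:=d(x_t;S)$ satisfy $d_t^2+\lambda^2c^{-2p}d_t^{2p}\le d_{t-1}^2$; see [9, (7.9)]. Hence (1.3) holds in the uniform form
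$$d_k\le C(k+1)^{-\kappa_0},\qquad C=C(q,c,\delta,\lambda).\tag{2.2}$$

The second lemma will be used to verify subregularity of our examples. Put $B:=4+(1-2^{1-p})^{-1}$.

**Lemma 2.3 (summation over separated scales).** *Let $\sigma\ge p$, $\eta\ge0$, and $0<r_{l+1}\le r_l/2$. If $0\le\xi_l\le\min\{2r_l,\eta^\sigma r_l^{1-\sigma}\}$ for all $l$, then $\sum_l\xi_l\le B\eta$.*

**Proof.** We may assume $\eta>0$. By comparison with geometric series, the indices with $r_l\le\eta$ contribute at most $4\eta$. The others contribute at most $\eta/(1-2^{1-\sigma})$. $\square$

## 3 Error Estimates for Averaged and Restarted Iterations

In this section $T$ satisfies (1.1), the stepsize $\lambda>0$ is constant, and $\|x_0-\bar x\|\le\delta$. The constants $C$ depend only on $q,c,\delta,\lambda$.

The basic estimate combines the classical ergodic inequality (cf. [10]) with a resolvent argument of Brøndsted–Rockafellar type (cf. [6]).

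**Lemma 3.1 (error of an average).** *The point $y:=n^{-1}\sum_{t=1}^n x_t$ satisfies*
$$d(y;S)^{p+1}\le\frac{2^{p+2}c^p}{\lambda n}\,d(x_0;S)^2.$$

**Proof.** For every $w^*\in T(w)$, monotonicity gives
$$\lambda\langle w^*,x_t-w\rangle\le\langle x_{t-1}-x_t,x_t-w\rangle\le\tfrac12\big(\|x_{t-1}-w\|^2-\|x_t-w\|^2\big).$$
Summing over $t$, we obtain
$$\langle w^*,y-w\rangle\le\frac{\|x_0-w\|^2}{2\lambda n}.\tag{3.1}$$
Assume that $D:=d(y;S)>0$, and choose
$$\mu:=c^p(D/2)^{1-p},\qquad w:=J_\mu(y),\qquad w^*:=(y-w)/\mu.$$
The invariance of balls centered at $\bar x$ and at $P_S(x_0)$ shows that $\|w-\bar x\|\le\delta$ and $\|x_0-w\|\le2d(x_0;S)$.

We have $\|y-w\|\ge D/2$. Otherwise $d(w;S)>D/2$, and (1.1) would give $\|y-w\|=\mu\|w^*\|>\mu(D/(2c))^p=D/2$. Therefore the left-hand side of (3.1), which equals $\|y-w\|^2/\mu$, is at least $c^{-p}(D/2)^{p+1}$. This proves the estimate. $\square$

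Averaging already improves (1.3), with no change in the iteration or the assumptions.

**Theorem 3.2 (rate of tail averages).** *Let $\widetilde x_k$ be the mean of the iterates $x_t$ with $\lfloor k/2\rfloor<t\le k$. Then*
$$d(\widetilde x_k;S)\le Ck^{-q/(1-q^2)}\quad\text{for all }k\ge1.$$

**Proof.** Apply Lemma 3.1 with starting point $x_{\lfloor k/2\rfloor}$, and use (2.2). This gives $d(\widetilde x_k;S)^{p+1}\le Ck^{-1-2\kappa_0}$. It remains to note that $(1+2\kappa_0)/(p+1)=q/(1-q^2)$. $\square$

**Theorem 3.3 (rate of restarted averaging).** *For all $k,s\ge1$, at most $s$ PPM runs with at most $k$ steps in total produce a point $\widehat x$ such that $d(\widehat x;S)\le Ck^{-\kappa_s}$. The schedule depends only on $k$ and $s$, and $C$ depends on neither.*

**Proof.** *Case 1: $k\ge2^{s+1}$.* Put $k_j:=\lfloor k2^{j-s-1}\rfloor$ for $j=0,\dots,s$. Then $\sum_jk_j\le k$ and $k_j\ge k2^{j-s-2}$. Let $y_0:=x_{k_0}$. For $j\ge1$, let $y_j$ be the mean of the $k_j$ PPM iterates generated from $y_{j-1}$. The steps from $y_0$ continue the first run, so $\widehat x:=y_s$ requires $s$ runs.

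By (2.2) and Lemma 3.1, the numbers $\varepsilon_j:=k^{2\kappa_0}d(y_j;S)$ satisfy
$$\varepsilon_0\le C(2^sk)^{\kappa_0},\qquad \varepsilon_j\le(C2^{s-j})^{1/(p+1)}\varepsilon_{j-1}^{\theta}.$$
Consequently,
$$\varepsilon_s\le\varepsilon_0^{\theta^s}\prod_{l=0}^{s-1}(C2^l)^{\theta^l/(p+1)}\le Ck^{\kappa_0\theta^s},$$
because $\sum_l(l+1)\theta^l<\infty$. This is the required estimate.

*Case 2: $k<2^{s+1}$.* If $k<4$, return $x_0$. Otherwise apply Case 1 with $s':=\lfloor\log_2k\rfloor-1<s$. Since $\theta^{s'}\log k$ is bounded, the error is at most $Ck^{-2\kappa_0}\le Ck^{-\kappa_s}$. $\square$

## 4 Lower Bounds for Methods with Restarts

We first adapt the resisting-oracle argument of Nemirovski and Yudin [11] to entire runs.

**Lemma 4.1 (hiding orthogonal blocks).** *Let $F=F_1\oplus\dots\oplus F_{m+1}$ be an orthogonal sum of Euclidean spaces, let $z=(z_1,\dots,z_{m+1})\in F$, and let $\dim H\ge\dim F+m+1$. For each linear isometry $V\colon F\to H$, let $T_V$ be a maximal monotone operator with unique zero $Vz$. Assume the following:*

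**(a)** *$T_{UV}=UT_VU^{-1}$ for every orthogonal transformation $U$ of $H$.*

**(b)** *If $j\le m$ and $y\perp VF_l$ for all $l\ge j$, then every run of at most $n$ steps for $T_V$ that starts at $y$ stays in $\mathbb Ry+V(F_1\oplus\dots\oplus F_j)$.*

*Then for every deterministic method making at most $m$ runs of at most $n$ steps each, there is $V$ such that its output on $T_V$ satisfies $\|\widehat x-Vz\|\ge\|z_{m+1}\|$.*

**Proof.** We choose $V$ block by block. The first starting point $y^1$ is independent of the operator. Choose $V|_{F_1}$ with range orthogonal to $y^1$.

Suppose that $y^1,\dots,y^j$ and $V|_{F_1},\dots,V|_{F_j}$ have been fixed, with $VF_l\perp y^1,\dots,y^l$ for $l\le j$. Put
$$W_j:=\operatorname{span}\{y^1,\dots,y^j\}+V(F_1\oplus\dots\oplus F_j).$$
Call a completion of $V$ *admissible* if it maps the remaining blocks into $W_j^\perp$. The induction hypothesis is that the first $j$ runs start at $y^1,\dots,y^j$ for every admissible completion.

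By (b), these runs stay in $W_j$. Any two admissible completions differ by an orthogonal transformation that fixes $W_j$ pointwise. By (a) and induction over the steps, the first $j$ runs are therefore the same for all admissible completions. So is the next action of the method.

If the method starts another run at $y^{j+1}$, choose $VF_{j+1}$ orthogonal to $W_j$ and $y^{j+1}$, and continue. If it returns $\widehat x$, choose all remaining blocks orthogonal to $W_j$ and $\widehat x$. The dimension assumption permits these choices. In the end $\widehat x\perp VF_{m+1}$, which proves the claim. $\square$

We now construct the main example. Fix $k,s\ge1$ and define
$$\gamma:=\frac1{100k},\qquad A:=(2B)^p,\qquad r_*:=\Big(\frac{\gamma}{400A}\Big)^{\frac1{p-1}},\qquad R:=\Big(\frac{400}{\sqrt\gamma}\Big)^{\frac1{p-1}},$$
$$r_j:=r_*R^{\theta^{j-1}},\qquad \omega_j:=Ar_j^{p-1},\qquad j=1,\dots,s+1.$$
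These definitions give
$$r_1\le\tfrac12,\qquad \omega_j^2\le\omega_1^2=\gamma,\qquad 400\,\omega_{j+1}r_{j+1}^2=\gamma r_j^2.\tag{4.1}$$
Until the end of Lemma 4.3 we assume that
$$R^{(1-\theta)\theta^{s-1}}\ge20.\tag{4.2}$$
Then $r_{j+1}\le r_j/20$ for all $j\le s$, and hence
$$\sum_{l>j}r_l^2\le\frac{r_j^2}{100},\qquad \sum_{l>j}2\omega_lr_l^2\le\frac{\gamma r_j^2}{100}.\tag{4.3}$$

Embed $F:=\mathbb C^{s+1}$ isometrically in $H$, and write $u_j\in\mathbb C$ for the component of $u\in H$ in the $j$th plane. Put
$$z:=(r_1,\dots,r_{s+1}),\qquad K:=\{u\in F\mid |u_j|\le2r_j\text{ for all }j\},\qquad \rho_j(u):=\Big(\sum_{l\le j}|u_l|^2\Big)^{1/2}.$$
Let $\Omega u:=(i\omega_ju_j)_j\in F$. Define $\psi:=\max_{j\le s+1}\psi_j$, where $\psi_{s+1}:=0$ and
$$\psi_j(u):=\gamma r_j\Big(\rho_j(u)-\frac{r_j}4\Big)+\sum_{l>j}\omega_lr_l\operatorname{Im}u_l,\qquad j\le s.$$
Our maximal monotone operator is
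$$T(x):=(\Omega+\partial\psi+N_K)(x-z).\tag{4.4}$$
The linear part of $\psi_j$ is chosen so that, in each plane $l>j$, its gradient cancels the rotation at the position $x_l=0$.

Call $j$ *active* at $u$ if $\psi_j(u)=\psi(u)$.

**Lemma 4.2 (active indices and subregularity).** *For $u\in K$ and $j\le s$ the following hold:*

**(i)** *If $j$ is active, then $\rho_j(u)\ge r_j/5$.*

**(ii)** *If $\rho_j(u)\ge r_j/2$, then no index $l>j$ is active.*

*Moreover, $T^{-1}(0)=\{z\}$ and $\|x-z\|\le d(0;T(x))^q$ for all $x\in H$. In particular, $T\in\mathcal T_q(H)$.*

**Proof.** By (4.3), the linear part of $\psi_j$ has absolute value at most $\gamma r_j^2/100$ on $K$, and
$$\|u\|\le\rho_j(u)+r_j/5.\tag{4.5}$$
An active index satisfies $\psi_j(u)\ge0$, so $\rho_j(u)\ge r_j/4-r_j/100$. This gives (i).

Under the assumption of (ii), we have $\psi_j(u)\ge\frac25\gamma r_j\rho_j(u)>0$. For $j<l\le s$, estimate (4.5) gives $\psi_l(u)\le\gamma r_l\|u\|\le\frac1{10}\gamma r_j\rho_j(u)$. This proves (ii).

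Now take $v\in T(z+u)$. By (i), all active functions are differentiable at $u$. Thus there are convex weights $\tau_j$, supported on the active indices, such that
$$v_l=(i\omega_l+\alpha_l+\nu_l)u_l+i\beta_l\omega_lr_l,\tag{4.6}$$
where
$$\alpha_l=\sum_{\substack{l\le j\le s\\ j\text{ active}}}\frac{\tau_j\gamma r_j}{\rho_j(u)}\in[0,5\gamma],\qquad \beta_l=\sum_{j<l}\tau_j\in[0,1].$$
The number $\nu_l\ge0$ comes from the normal cone and vanishes unless $|u_l|=2r_l$.

Let $m$ be the least active index. For $l\le m$ we have $\beta_l=0$, and therefore $|u_l|\le\|v\|/\omega_l$. Lemma 2.3 yields
$$\rho_m(u)\le B(\|v\|/A)^q=\tfrac12\|v\|^q.$$
Also $\|u\|\le2\rho_m(u)$. This is trivial for $m=s+1$, and follows from (i) and (4.5) otherwise. Hence $\|u\|\le\|v\|^q$.

Finally, only $s+1$ is active at $u=0$, so $0\in T(z)$. We also have $\|z\|\le2r_1\le1$. $\square$

**Lemma 4.3 (one run uncovers at most one plane).** *Let $j\le s$, and let $x^0,x^1,\dots$ be a run of at most $k$ steps for (4.4). If $x_l^0=0$ for all $l\ge j$, then $x_l^t=0$ for all $l>j$ throughout the run.*

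**Proof.** Put $u^t:=x^t-z$, so that $u^t\in K$ for $t\ge1$. We proceed in three steps.

**(i) The error decreases slowly.** We claim that
$$\|u^{t-1}\|^2\le(1+14\gamma)\|u^t\|^2\quad\text{for }t\ge2.\tag{4.7}$$
Write $u:=u^t$ and $u^{t-1}=u+\lambda v$, with $\lambda\le1$ and $v$ as in (4.6). If $|u_l|<2r_l$, then $\nu_l=0$. Using $\omega_l^2\le\gamma\le1/100$, we get
$$|u_l^{t-1}|^2-|u_l|^2=2\lambda\langle v_l,u_l\rangle+\lambda^2|v_l|^2\le13\gamma|u_l|^2+\beta_l(4\omega_lr_l^2+2\gamma r_l^2).$$
The same upper bound holds if $|u_l|=2r_l$, since the left-hand side is then nonpositive.

Let $m$ be the least active index at $u$. If $m=s+1$, all $\beta_l$ vanish. Otherwise they vanish for $l\le m$. By (4.3) and Lemma 4.2(i), the terms containing them then sum to at most $\gamma r_m^2/25\le\gamma\|u\|^2$. This proves (4.7). Note that $(1+14\gamma)^k<4$.

**(ii) We have $\rho_j(u^t)\ge r_j/2$ for all $t\ge1$.**

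*Case 1: no index below $j$ is active at any of $u^1,\dots,u^t$.* Then $\beta_j=0$ at each step $t'\le t$, and
$$u_j^{t'-1}=\big(1+\lambda_{t'}(i\omega_j+\alpha_j+\nu_j)\big)u_j^{t'}.$$
Thus $|u_j^{t'}|\le|u_j^0|=r_j$, which forces $\nu_j=0$. The squared modulus of the multiplier is then at most $(1+5\gamma)^2+\gamma\le1+14\gamma$. It follows that $|u_j^t|\ge r_j/2$.

*Case 2: some index below $j$ is active at $u^{t'}$, where $1\le t'\le t$.* Lemma 4.2(i) gives $\|u^{t'}\|\ge r_{j-1}/5\ge4r_j$. By (4.7) we have $\|u^t\|\ge2r_j$, and (4.5) gives the assertion.

**(iii) The later planes remain at rest.** By Lemma 4.2(ii), all active indices at $u^t$ are at most $j$. For $l>j$ we therefore have $\alpha_l=0$ and $\beta_l=1$, so
$$x_l^{t-1}=(1+i\lambda_t\omega_l)x_l^t+\lambda_t\nu_lu_l^t.$$
If $\nu_l>0$, then $|u_l^t|=2r_l$ and $\langle u_l^t,x_l^t\rangle\ge2r_l^2$. Taking the inner product with $x_l^t$ thus gives $|x_l^t|^2\le\langle x_l^{t-1},x_l^t\rangle$. Hence $x_l^{t-1}=0$ implies $x_l^t=0$, which completes the proof. $\square$

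When (4.2) fails, we use a bound for unrestricted methods. It is a variant of the known shift construction; cf. [12]. The truncation in it handles variable stepsizes.

**Lemma 4.4 (unrestricted methods).** *If $\dim H=\infty$, there is $c_q>0$ such that every $(k,k)$-method has error at least $c_qk^{-2\kappa_0}$ on some operator in $\mathcal T_q(H)$. This operator has a unique zero and satisfies (1.1) with $c=1$ on all of $H$.*

**Proof.** Define $r,h>0$ by $(3r)^{p-1}=1/(4k)$ and $h=r/\sqrt{2k}$. Take orthonormal vectors $e_1,\dots,e_{2k}$, write $w_l:=\langle w,e_l\rangle$, and set
$$G(w):=he_1+\sum_{l=1}^{2k-1}P_{[0,h]}(w_l)\,e_{l+1},\qquad z:=h\sum_{l=1}^{2k}e_l.$$
The mapping $G$ is nonexpansive, $\|G(w)\|\le r$, and $G^{2k}(w)=z=G(z)$ for all $w$. By Minty's theorem, the pairs
$$(x,v)=\Big(\frac{w+G(w)}2,\frac{w-G(w)}2\Big),\qquad w\in H,$$
form a maximal monotone graph. Add to this operator the normal cone mapping of the ball $\{\|x\|\le2r\}$. The sum $T$ is maximal monotone because $z$ is interior to the ball. Its values have the form $v+\nu x$ with $\nu\ge0$, and $0\in T(z)$.

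If $\|x\|<2r$, then $\nu=0$ and
$$\|x-z\|\le\|w-G^{2k}(w)\|\le2k\|w-G(w)\|=4k\|v\|.$$
If $\|x\|=2r$, then $v=x-G(w)$ gives $\langle v+\nu x,x\rangle\ge r\|x\|$, and so $\|v+\nu x\|\ge r\ge\|x-z\|/3$. Since $\|x-z\|\le3r$, in both cases $\|x-z\|^p\le\|v+\nu x\|$.

Let $x=J_\lambda(y)$ with $\lambda\le1$. Then $y=(1+\lambda\nu)(x+\lambda'v)$, where $\lambda':=\lambda/(1+\lambda\nu)\in(0,1]$. If $y_l=0$, we get
$$(1+\lambda')w_l=-(1-\lambda')G(w)_l\le0.$$
Consequently, if $y_l=0$ for all $l\ge j$, then $G(w)_l=w_l=x_l=0$ for all $l>j$. The component of $x$ orthogonal to all $e_l$ is a multiple of the corresponding component of $y$.

Lemma 4.1 now applies with $m=k$ and $n=1$. The first $k$ blocks are the lines $\mathbb Re_l$, and the last is spanned by $e_{k+1},\dots,e_{2k}$. It gives error at least $r/\sqrt2\asymp k^{-2\kappa_0}$. $\square$

We can now prove the main result.

**Theorem 4.5 (exact order for every number of runs).** *Let $q\in(0,1)$ and $\dim H=\infty$. There are $c_q,C_q>0$, depending only on $q$, such that*
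$$c_qk^{-\kappa_s}\le E(k,s)\le C_qk^{-\kappa_s}\quad\text{for all }k,s\ge1.$$
*The lower bound holds already for operators that have a unique zero and satisfy (1.1) with $c=1$ on the whole space. For fixed $s$ and all sufficiently large $k$, both estimates hold whenever $\dim H\ge3s+3$.*

**Proof.** The upper bound is Theorem 3.3 with $x_0=0$ and $\lambda=1$. For the lower bound, observe that $R\ge k^{\kappa_0}$, and hence
$$k^{-\kappa_s}\le k^{-2\kappa_0}R^{\theta^s}.\tag{4.8}$$

*Case 1: (4.2) holds.* The operators (4.4), indexed by the embedding of $F$, satisfy assumption (a) of Lemma 4.1. Their domains lie in $F$, so Lemma 4.3 gives assumption (b) with $m=s$ and $n=k$. Thus every $(k,s)$-method has error at least $r_{s+1}=r_*R^{\theta^s}$ on one of them. Since $r_*\asymp k^{-2\kappa_0}$, the claim follows from (4.8) and Lemma 4.2. This case needs only $\dim H\ge3s+3$, and for fixed $s$ it occurs for all large $k$.

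*Case 2: (4.2) fails.* Then $R^{\theta^s}\le20^{\theta/(1-\theta)}$. The claim follows from (4.8) and Lemma 4.4. $\square$

**Corollary 4.6 (number of runs needed for the unrestricted rate).** *Let $\dim H=\infty$ and fix $M>C_q$. The least $s$ for which $E(k,s)\le Mk^{-q/(1-q)}$ equals*
$$\frac{\log\log k}{\log\frac{1+q}{2q}}+O(1)\quad\text{as }k\to\infty.$$

**Proof.** By Theorem 4.5, the inequality holds if $\kappa_0\theta^s\log k\le\log(M/C_q)$. It fails if $\kappa_0\theta^s\log k>\log(M/c_q)$. $\square$

**Remark 4.7 (larger stepsizes).** Suppose that stepsizes up to $\bar\lambda\ge1$ are allowed, and put $\tau:=\bar\lambda^{-q/(1-q)}$. Replacing $T$ by $(\tau/\bar\lambda)T(\cdot/\tau)$ preserves the global subregularity estimate of our examples. The new resolvent with parameter $\lambda$ is $\tau J_{\lambda/\bar\lambda}(\cdot/\tau)$. The lower bound therefore becomes $c_q\bar\lambda^{-q/(1-q)}k^{-\kappa_s}$. This applies, in particular, to the polynomially growing stepsizes considered in [9, Theorem 7.3].

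## 5 A Saddle Problem That Is Extremal at Every Iteration

The operators of Section 4 depend on $k$. This leaves open whether averaging or extrapolation could have a better exponent on each fixed problem. The next theorem excludes this, even for convex-concave problems with bilinear coupling.

**Theorem 5.1 (sharpness along one trajectory).** *For each $q\in(0,1)$ there is a convex-concave saddle problem on a separable Hilbert space whose maximal monotone saddle operator $T$ has a unique zero $z$ and satisfies (1.1), for some $c$, on the whole space. For a suitable $x_0$, the PPM with unit stepsize satisfies*
$$\|x_k-z\|\asymp k^{-\frac{q}{2(1-q)}},\qquad d\big(z;\operatorname{span}\{x_0,\dots,x_k\}\big)\asymp\|\widetilde x_k-z\|\asymp k^{-\frac{q}{1-q^2}}$$
*for all $k\ge1$.*

**Proof.** For $j\ge1$ put
$$r_j:=2^{-j},\qquad \omega_j:=r_j^{p-1},\qquad h_j:=(r_j^{2p}/16)^{1/(p+1)}.$$
Note that $h_{j+1}\le h_j/2$. Write $x=(a,w,b)\in\ell^2(\mathbb C)\times\ell^2(\mathbb R)\times\ell^2(\mathbb C)$. Let $K$ be given by the constraints $|a_j|\le2r_j$, $|b_j|\le2r_j$, and $|w_j-h_j|\le2h_j$. Define the continuous convex function
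$$\varphi(a,w):=\max\Big\{\sum_j\omega_j^2|a_j|^2,\ \sup_jh_j^p|w_j-h_j|\Big\}.$$
The problem is to minimize in $(a,w)$ and maximize in $b$ the function $\varphi(a,w)+\sum_j\omega_j\langle a_j,b_j\rangle$ on $K$. Its saddle operator is
$$T=\Omega+\partial\varphi+N_K,\qquad \Omega x:=\big((\omega_jb_j)_j,\,0,\,(-\omega_ja_j)_j\big),$$
and $z:=(0,h,0)$ is a zero. The $a_j$- and $b_j$-components of any $v\in T(x)$ have the form
$$\alpha a_j+\omega_jb_j,\qquad -\omega_ja_j+\beta b_j,\tag{5.1}$$
with $\alpha,\beta\ge0$. Here $\alpha\le2\omega_j^2$ unless $|a_j|=2r_j$, and $\beta=0$ unless $|b_j|=2r_j$.

**(i) Subregularity.** We first show that $\omega_j\|(a_j,b_j)\|\le3\|v\|$. If $\alpha,\beta\le2\omega_j$, the matrix in (5.1) has determinant at least $\omega_j^2$ and norm at most $3\omega_j$, which gives the estimate. If $\alpha>2\omega_j$, then $|a_j|=2r_j\ge|b_j|$, and the first component in (5.1) has modulus at least $\omega_j|a_j|$. The case $\beta>2\omega_j$ is symmetric. Lemma 2.3 now yields
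$$\|a\|+\|b\|\le2B(3\|v\|)^q.$$
Next, $|w_j-h_j|\le\min\{2h_j,\varphi(a,w)h_j^{-p}\}$. Lemma 2.3 with $\sigma=p+1$ and inequality (2.1) give
$$\|w-h\|^{p+1}\le B^{p+1}\varphi(a,w)\le B^{p+1}\|v\|\,\|x-z\|.$$
At least one of $\|a\|+\|b\|$ and $\|w-h\|$ is no smaller than $\|x-z\|/2$. In either case $\|x-z\|\le C\|v\|^q$.

**(ii) The trajectory.** Start at $a_j^0=r_j$, $b_j^0=ir_j$, $w^0=0$. By (5.1), the norm of each pair $(a_j^t,b_j^t)$ is nonincreasing in $t$. It therefore stays at most $\sqrt2r_j$, and the constraints on $a$ and $b$ are never active. With $Q(a_j,b_j):=(b_j,-a_j)$, we obtain
$$\big\|(a_j^{t-1},b_j^{t-1})-(I+\omega_jQ)(a_j^t,b_j^t)\big\|\le3\omega_j^2r_j.$$
The mapping $(I+\omega_jQ)^{-1}$ is nonexpansive, and $Q(r_j,ir_j)=i(r_j,ir_j)$. Hence $|a_j^t-r_j(1+i\omega_j)^{-t}|\le3t\omega_j^2r_j$, and so
$$|a_j^t|\ge r_j(1-4t\omega_j^2).$$

Given $k$, take the least $j\ge1$ with $8k\omega_j^2\le1$. Then $r_j\asymp k^{-\kappa_0}$ and $h_j\asymp k^{-\kappa_1}$. For all $t\le k$ we have $|a_j^t|\ge r_j/2$, and therefore
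$$h_j^p|w_j^t-h_j|\le r_j^{2p}/8<\omega_j^2|a_j^t|^2.$$
Thus small changes of $w_j$ alone do not change $\varphi$ at $x_t$, and every subgradient there has zero $w_j$-component. It follows that $w_j^t$ is the projection of $w_j^{t-1}$ onto $[-h_j,3h_j]$. Consequently, $w_j^t=0$ for all $t\le k$.

We conclude that $\|x_k-z\|\ge r_j/2$, and that every linear combination of $x_0,\dots,x_k$ lies at distance at least $h_j$ from $z$. The upper bounds are (2.2) and Theorem 3.2. $\square$

## 6 Optimal Processing of a Single Run in Finite Dimensions

Let $x_0=0$, and let $x_1,\dots,x_k$ be the PPM iterates with unit stepsize. The least worst-case error of a point computed from them is
$$\mathcal E_n(k):=\inf_{\Phi\colon(\mathbb R^n)^k\to\mathbb R^n}\ \sup_{T\in\mathcal T_q(\mathbb R^n)}d\big(\Phi(x_1,\dots,x_k);T^{-1}(0)\big),$$
where $\Phi$ is an arbitrary mapping. The infinite-dimensional barrier first appears in dimension three, and the plane has a transition at $q=\frac12$.

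**Theorem 6.1 (optimal exponent in every dimension).** *For $q\in(0,1)$ and $k\ge1$ the following hold:*

**(i)** $\mathcal E_1(k)\asymp k^{-q/(1-q)}$.

**(ii)** *If $q\ne\frac12$, then $\mathcal E_2(k)\asymp k^{-\min\{q,1/2\}/(1-q)}$. If $q=\frac12$, then $C^{-1}k^{-1}\le\mathcal E_2(k)\le Ck^{-1}\log(k+1)$.*

**(iii)** *$\mathcal E_n(k)\asymp k^{-q/(1-q^2)}$ for every $n\ge3$.*

**Proof.** **Lower bounds.** Replacing $T$ by $T\times N_{\{0\}}$ shows that $\mathcal E_n(k)$ is nondecreasing in $n$. For $n=1,2,3$ we construct two operators with unique zeros and the same first $k$ iterates. On one of them, any $\Phi$ errs by at least half the distance between the zeros.

*Case $n=1$.* Define $r$ by $(2r)^{p-1}=1/(4k)$. For $z\in\{r,2r\}$, the operator $(2r)^p\partial|\cdot-z|+N_{[0,2r]}$ belongs to $\mathcal T_q(\mathbb R)$ and has unique zero $z$. Both operators generate $x_t=t(2r)^p\le r/2$ for $t\le k$. Thus $\mathcal E_1(k)\ge r/2\asymp k^{-q/(1-q)}$.

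For the other two cases put $\gamma:=1/(100k)$ and $\omega:=\sqrt\gamma$, and define $r$ by $(4r)^{p-1}=\omega/2$. We translate coordinates so that the starting point is $r\in\mathbb C$. The PPM iterates of
$$T_0(x):=i\omega x+\gamma r\,\partial|\cdot|(x)$$
satisfy $|x_t|\le r$ and $|x_{t-1}|\le|1+i\omega||x_t|+\gamma r\le|x_t|+2\gamma r$. For $t\le k$ they therefore stay in the annulus $r/2\le|x|\le r$.

*Case $n=2$.* Put $h:=\omega r/100$ and
$$T_\pm(x):=i\omega x+\partial\max\big\{\gamma r(|x|-r/4),\ \mp\omega h\operatorname{Im}x\big\}+N_{\{|x|\le2r\}}(x).$$
On the domain, the second function in the maximum has absolute value at most $\gamma r^2/50$. Hence both operators agree with $T_0$ on the annulus and generate the same iterates.

If $|x|<r/5$, then $T_\pm(x)=\{i\omega(x\mp h)\}$. If $|x|\ge r/5$, every $v\in T_\pm(x)$ has the form $(i\omega+\alpha)x\mp i\beta\omega h$ with $\alpha\ge0$ and $\beta\in[0,1]$, so $|v|\ge\omega(|x|-h)$. In both situations
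$$|v|\ge\tfrac12\omega|x\mp h|\ge|x\mp h|^p.$$
The zeros $\pm h$ are within distance one of the starting point. Therefore $\mathcal E_2(k)\ge h\asymp k^{-1/(2(1-q))}$. Together with the case $n=1$, this gives the lower bounds in (ii).

*Case $n=3$.* Define $h$ by $(4h)^{p+1}=\gamma r^2/2$. On $\mathbb C\times\mathbb R$, put
$$T_\pm(x,w):=(i\omega x,0)+\partial\max\big\{\gamma r|x|,\ 2(4h)^p|w\mp h|\big\}+N_{\{|x|\le2r,\ |w|\le h\}}(x,w).$$
At $w=0$, the second function in the maximum equals $\gamma r^2/4$. Thus both operators generate $(x_t,0)$ for $t\le k$.

Let $D$ be the distance from $(x,w)$ to the zero $(0,\pm h)$, and let $v\in T_\pm(x,w)$. If $|x|\ge D/2$, then $D\le4r$ and $\|v\|\ge\omega|x|\ge D^p$. Otherwise $|w\mp h|\ge D/2$. Then $D\le4h$, and (2.1) gives $\|v\|\ge(4h)^p\ge D^p$. Since $r+h\le1$, both operators belong to $\mathcal T_q(\mathbb R^3)$ after translation. Hence $\mathcal E_3(k)\ge h\asymp k^{-q/(1-q^2)}$.

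**Upper bounds.** Assertion (iii) follows from Theorem 3.2. On the line, the iterates move toward the interval $S$ without crossing it. Thus $d_t+d_t^p\le d_{t-1}$, and Lemma 2.2 gives (i).

It remains to treat the plane. Put $v_t:=x_{t-1}-x_t$ and
$$Z:=\{y\mid\langle v_t,x_t-y\rangle\ge0,\ t=1,\dots,k\},\qquad \widehat x:=P_Z(x_k).$$
The point $\widehat x$ depends only on the iterates. Monotonicity gives $S\subset Z$, so both $\|\widehat x-x_k\|$ and $D:=d(\widehat x;S)$ are at most $d_k$.

Assume that $D>0$, and let $z:=P_S(\widehat x)$. Write $x_t-z=(\xi_t,\zeta_t)$ in orthonormal coordinates whose first axis is parallel to $\widehat x-z$. For $y\in Z$ we have
$$\Delta_t(y):=\|x_{t-1}-y\|^2-\|x_t-y\|^2=\|v_t\|^2+2\langle v_t,x_t-y\rangle,$$
and both terms on the right are nonnegative. With $\mu_t:=\Delta_t(z)+\Delta_t(\widehat x)$, it follows that
$$\|v_t\|^2\le\mu_t,\qquad D|\xi_t-\xi_{t-1}|=|\langle v_t,\widehat x-z\rangle|\le\mu_t/2.\tag{6.1}$$

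For each power of two $r\in[D,1]$, consider the integer interval
$$I_r:=\{t\in\{0,\dots,k\}\mid r/2<d_t\le r\}.$$
These intervals cover $\{0,\dots,k\}$. If $t\in I_r$, then $\|x_t-x_k\|\le2r$, and so $\|x_t-\widehat x\|\le3r$ and $\|x_t-z\|\le4r$. By telescoping, the sum of $\mu_t$ over the steps with both endpoints in $I_r$ is at most $25r^2$.

Put $\eta:=1/576$ and $L:=\lceil2^{3p+4}r^{1-p}\rceil$. We claim that every block of $L$ consecutive steps in $I_r$ satisfies
$$\sum_{t\text{ in the block}}\mu_t>\eta rD.\tag{6.2}$$
Suppose otherwise. By (6.1) and $D\le r$, the quantity $\xi_t$ varies on the block by at most $\eta r/2$, and $\|x_t-z\|^2$ varies by at most $\eta r^2$. Therefore $\zeta_t^2$ varies by at most $5\eta r^2$.

If $\zeta_t$ keeps a strict sign, it varies by at most $\sqrt{5\eta}\,r$. If it does not, then $\|v_t\|\le\sqrt\eta\,r$ implies $|\zeta_t|\le\sqrt\eta\,r$ somewhere in the block. In that case $|\zeta_t|\le\sqrt{6\eta}\,r$ throughout the block. Either way, the iterates of the block have diameter at most $6\sqrt\eta\,r=r/4$.

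Their mean is consequently at distance greater than $r/4$ from $S$. Lemma 3.1 gives $(r/4)^{p+1}<2^{p+2}r^2/L$, which contradicts the choice of $L$. This proves (6.2).

Thus $I_r$ contains at most $25r/(\eta D)$ disjoint blocks, and $|I_r|\le Cr^{2-p}/D$. Estimate (2.2) also gives $|I_r|\le Cr^{2-2p}$. Summing over the powers of two in $[D,1]$, we obtain
$$k\le C\sum_r\min\Big\{\frac{r^{2-p}}D,\ r^{2-2p}\Big\}\le
\begin{cases}
CD^{1-p}&\text{if }p>2,\\
CD^{-1}\log(2/D)&\text{if }p=2,\\
CD^{-2(1-q)}&\text{if }p<2.
\end{cases}$$
In the last case the sum is split at $r=D^q$. Solving these inequalities for $D$ gives the upper bounds in (ii). $\square$

For $n=2$ and $q=\frac12$, the theorem determines the exponent but leaves a logarithmic gap between the two bounds.
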